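# Sharp existence theorems for additive group testing in balanced test fields

Claude

*Autonomous unpublished manuscript*

#### Abstract

Zhigljavsky and Zabalkanskaya proved existence theorems for nonsequential additive group testing in any balanced field of tests. We find the best possible asymptotic form of these theorems by constructing exactly balanced fields that contain no short designs. Let $t$ of $n$ factors be defective, let all tests have size $s\le n/2$, and let $D$ be the collision entropy of the binomial law with parameters $t$ and $s/n$. If $t=o(\log s)$ and $\log s/\log\log n\to\infty$, the worst balanced field requires $(2t+o(t))\log s/D$ tests. For fixed $t$ and $s=n/2$, the worst field balanced on all sets of $k$ factors, $2t\le k\le\delta_t n/\log^2n$, requires asymptotically $(2t\log n-\log k)/D$ tests. This formula joins the random coding bound to the expurgated bound. We also solve the corresponding weak separation problem for fixed $t$ and $s$ proportional to $n$. For one defective, we show that Rényi's bound $2\log_2n$ is asymptotically attained by fields coming from Hadamard matrices.

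Key words: Group testing, additive model, Rényi coefficients, block designs, Hadamard matrices, lower bounds.

AMS classification: 05B05, 05B20, 05D40, 90B40.

## 1 Introduction

Suppose that $t$ out of $n$ factors are defective and that a test on a group of factors reports how many defectives the group contains. We study this additive model under three conditions:

(i) the number $t$ is known;

(ii) the tests come from a prescribed family, the test field, whose members have $s$ factors each;

(iii) all tests are chosen in advance.

Complementing the tests changes nothing, so we assume $\lambda=s/n\le1/2$. Put

$$p_t(y)=\binom ty\lambda^y(1-\lambda)^{t-y},\qquad q_t=\sum_yp_t(y)^2,\qquad D_t=-\log q_t,\qquad H_t=-\sum_yp_t(y)\log p_t(y).$$

Logarithms without a subscript are natural.

Rényi [2] showed that a sufficiently homogeneous field contains a short separating design. Zhigljavsky and Zabalkanskaya [1] developed this idea for the additive model, and further developments are in [3, 4]. The general theorems of [1, Section 4.2] apply to every *a-balanced* field. All such fields with the same $n$ and $s$ have the same normalized Rényi coefficients, which are the fractions of tests failing to separate two given targets. They therefore receive the same upper bounds. For fixed $t$ and $\lambda=1/2$ these are asymptotically

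$$(t+1)\log_2n\qquad\text{and}\qquad t\log n/D_t\tag{1}$$

for strong and weak separation respectively.

We ask how far (1) can be lowered if it is to remain true for every balanced field. For fixed $t$ and $\lambda$ the answers are

$$2t\log n/D_t\qquad\text{and}\qquad t\log n/H_t.\tag{2}$$

For smaller tests and slowly growing $t$, under the conditions of Theorem 5.1, the first answer holds with $\log s$ in place of $\log n$. If $s=n/2$, $t$ is fixed and the field is balanced on all sets of about $n^\theta$ factors, $0<\theta<1$, the coefficient $2t$ becomes exactly $2t-\theta$.

The sufficiency of the lengths (2) comes from familiar random coding arguments, and the main contribution here is the lower bounds. When every test is available, expurgation gives the length $(2t-1+o(1))\log n/D_t$ with $\lambda=1/2$; see D'yachkov and Rykov [5], Poltyrev [6] and the account in [7, Section 5.1]. We show that the leading constant of this bound cannot be reduced even for fields balanced to an order proportional to $n/\log^2n$. The entropy $H_t$ is known in weak separation from the work of Malyutov [8].

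For $t=1$ the problem also arises in the study of metric dimension. Babai [9] and Bailey [10] use the same probabilistic upper bound, and [10] obtains the order $\Theta(\log n)$ for Hadamard designs without a sharp constant. The closest lower bounds known to us are those of Bollobás, Mitsche and Prałat [11] for random graphs. Like them, we take a union bound over all small subfamilies of a random family. A random family is only approximately balanced, however. Our main construction makes the balance exact while keeping every test close to a random one.

Section 2 contains definitions and basic estimates. Section 3 gives two examples with one defective. Section 4 constructs the fields for the general case, Section 5 derives the sharp bounds, and Section 6 compares the constants. The lower bounds concern the worst field in a class. We do not determine the optimal strongly separating length for the field of all $s$-subsets.

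## 2 Balanced test fields, general estimates

### 2.1 Designs and relations

Let $\mathcal G_j$ be the family of $j$-subsets of $[n]=\{1,\dots,n\}$. The targets are the members of $\mathcal G_t$. A test field is a nonempty set $\mathcal X\subseteq\mathcal G_s$, without repetitions, where $2t\le s\le n/2$. A design of length $N$ is a sequence $X_1,\dots,X_N$ of tests.

**Definition 2.1.** A design *separates* a target $T$ if no other target has the same result vector $(|X_l\cap T|)_{l\le N}$. It is *strongly separating* if it separates every target, and *$\gamma$-separating* if it separates at least a fraction $1-\gamma$ of them.

A *relation* of a design is an unordered pair of disjoint sets $A,B$ with $1\le|A|=|B|\le t$ and $|X_l\cap A|=|X_l\cap B|$ for all $l$. Its support is $A\cup B$. A design is strongly separating exactly when it has no relation. We write $\nu$ for the largest number of relations with pairwise disjoint supports.

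### 2.2 Balance and strength

In [1, Definition 4.1] a field is called a-balanced if, for all $y,z$ and $T\ne T'$, the number of tests $X$ with

$$|X\cap T|=|X\cap T'|=y,\qquad|X\cap T\cap T'|=z\tag{3}$$

depends on $T,T'$ only through $|T|$, $|T'|$ and $|T\cap T'|$. We impose this for $|T|,|T'|\le t$, which is all that the bounds (22) and (23) of [1] use. (Imposed on sets of all sizes, it would leave only unions of the families $\mathcal G_j$, by Möbius inversion of the case $T'=\emptyset$.)

**Definition 2.2.** A field has *strength* $k\le s$ if every $k$-set lies in the same number of its tests.

Such a field is a simple $k$-design in the combinatorial sense. Let $X$ be a uniform test from it and let $|U|\le j\le k$. By double counting and inclusion–exclusion, $X\cap U$ has the same law as for the field $\mathcal G_s$. This also holds if tests are counted with multiplicities. Hence for $V\subseteq U$,

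$$0<\Pr(X\cap U=V)\le(1-j/n)^{-|U|}\lambda^{|V|}(1-\lambda)^{|U\setminus V|}.\tag{4}$$

**Lemma 2.1.** *A field $\mathcal X\subseteq\mathcal G_s$ is a-balanced if and only if it has strength $2t$.*

*Proof.* For disjoint $t$-sets $T,T'$ and $y=t$, $z=0$, condition (3) counts the tests containing $T\cup T'$. This gives necessity. Conversely, strength $2t$ determines the law of $X\cap(T\cup T')$. ∎

By (4), a field of strength $2t$ contains a strongly separating design.

**Definition 2.3.** For $2t\le k\le s$, let $W_k(n,t,s)$ be the least $N$ such that every field of strength $k$ in $\mathcal G_s$ contains a strongly separating design of length $N$. Define $W^\gamma(n,t,s)$ in the same way for strength $2t$ and $\gamma$-separating designs.

Thus $W_{2t}$ and $W^\gamma$ are the best bounds that an existence theorem for a-balanced fields can give. Clearly $W_k$ is nonincreasing in $k$.

### 2.3 Bernoulli designs

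In a *Bernoulli design* each factor enters each test independently with probability $\lambda$. Let $a_j$ be the largest probability with which a sum $\pm\xi_1\pm\dots\pm\xi_j$ of independent Bernoulli($\lambda$) variables, with fixed signs, takes a given value. Put $a_0=1$.

**Lemma 2.2.** *(a) For $j\le2t$ we have $a_j\le q_t^{j/2t}$. In particular $q_i\le q_t^{i/t}$ for $i\le t$.*

*(b) If $\lambda=1/2$ and $j\le2t-1$, then $a_j\le q_t^{j/(2t-1)}$.*

*Proof.* (a) Let $\varphi$ be the characteristic function of $\xi_1$, and integrate over the circle with normalized measure. Fourier inversion gives $a_j\le\int|\varphi|^j$, and Parseval's identity gives $q_t=\int|\varphi|^{2t}$. Apply Hölder's inequality and note that $q_i\le a_{2i}$.

(b) Here $a_{2i-1}=a_{2i}=q_i=\prod_{l\le i}(1-\frac1{2l})$. For $j=2i-1$ the claim follows from (a), since $i/t\ge(2i-1)/(2t-1)$. For $j=2i\le2t-2$ we use

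$$q_{t-1}\le\left(1-\tfrac1{2t}\right)^{2t-2}.$$

For $t=2,3$ this reads $1/2\le9/16$ and $3/8\le625/1296$. For $t\ge4$ the left side is at most $5/16$ and the right side exceeds $1/e$. It follows that $q_{t-1}^{2t-1}\le q_t^{2t-2}$, and so $q_i\le q_{t-1}^{i/(t-1)}\le q_t^{2i/(2t-1)}$. ∎

Fix disjoint sets $V_1,\dots,V_{2t}$ of $g$ factors each. Call $(u_1,\dots,u_{2t})\in V_1\times\dots\times V_{2t}$ *bad* if its first $t$ and last $t$ entries form a relation.

**Lemma 2.3.** *In a Bernoulli design of length $N$, the number $Z$ of bad tuples has mean $\mu=g^{2t}q_t^N$. The expected number of ordered pairs of bad tuples differing in exactly $j$ places is at most*

$$\mu\binom{2t}jg^ja_j^N.\tag{5}$$

*If $gq_t^{N/2t}\ge4t$, then $\Pr(Z>0)\ge1/2$.*

*Proof.* Each tuple is bad with probability $q_t^N$. Condition on the memberships of the factors of one bad tuple. For a second tuple to be bad, its $j$ new factors must have a prescribed signed sum in every test. This proves (5).

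Put $y=gq_t^{N/2t}$, so that $\mu=y^{2t}$. By (5) and Lemma 2.2(a), $\mathbb EZ^2\le\mu(1+y)^{2t}$. Hence

$$\Pr(Z>0)\ge\frac{\mu^2}{\mathbb EZ^2}\ge\Big(\frac y{1+y}\Big)^{2t}\ge1-\frac{2t}y.\qquad∎$$

## 3 Examples

In this section $t=1$. If every pair of factors is separated by at least half of the tests, Rényi's argument [1, Theorem 2.1] gives a design of length $\lceil\log_2\binom n2\rceil$. Unrestricted tests achieve $\lceil\log_2n\rceil$.

### 3.1 An affine field

In this first example only, tests may have different sizes.

**Theorem 3.1.** *Let $n=2^{d+1}-1$ with $d\ge2$. There is a family of tests in which each pair of factors has its four membership patterns equally often, and in which every strongly separating design has length at least $\lceil\log_2\binom n2\rceil-1$.*

*Proof.* Take as factors the vectors $(x,0)$ and $(0,y)$ in $\mathbb F_2^d\times\mathbb F_2^d$. Take as tests the supports of the affine functions. The factors affinely span the space, so these tests are distinct. A random affine function has independent uniform values at two distinct points.

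The linear parts of fewer than $2d$ tests vanish at a common nonzero vector $(x,y)$. These tests do not distinguish $(x,0)$ from $(0,y)$. Finally, $\lceil\log_2\binom n2\rceil=2d+1$. ∎

### 3.2 Hadamard fields

The preceding family has order $n^2$ tests. By Fisher's inequality, a field of strength 2 has at least $n$ tests. The constant 2 is already necessary at this order of size.

**Theorem 3.2.** *For all sufficiently large $d$ there is a Hadamard matrix of order $n=2^d$ such that, on every set of at most $2d-12\log_2d-12$ columns, some two rows coincide.*

*Proof.* Let $m$ be the power of two with $2d^2\le m<4d^2$. Put $M=n/m$, $\ell=\log_2(M/m^2)$ and $N=2\ell$. Then $N\ge2d-12\log_2d-12$.

We randomize a product of the kind used in Craigen's weaving [12]. For $i\in[M]$, let $A^{(i)}$ be the Sylvester matrix of order $m$ with randomly permuted columns. For $j\in[m]$, let $B^{(j)}$ be the Sylvester matrix of order $M$ with randomly permuted rows. All permutations are uniform and independent. Define

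$$F_{(i,a),(j,b)}=A^{(i)}_{aj}B^{(j)}_{ib}.$$

Summing first over $b$ and then over $j$ shows that distinct rows are orthogonal. For a set $S$ of $N$ columns, let $k_j$ be the number of them with first index $j$, and let $J=\{j:k_j>0\}$.

*Case (i): $|J|\le\ell$.* The first row of $A^{(i)}$ consists of ones. So rows $(i,1)$ and $(i,2)$ coincide on $S$ if the second row of $A^{(i)}$ equals 1 on $J$. This has probability

$$\prod_{h<|J|}\frac{m/2-h}{m-h}\ge2^{-\ell}(1-\ell^2/m)\ge2^{-\ell-1},$$

independently for different $i$. The probability that for some such $J$ it happens for no $i$ is at most $2^me^{-m^2/2}=o(1)$.

*Case (ii): $|J|>\ell$.* Now every $k_j\le\ell$. We use only the rows $(i,1)$, whose entries are $B^{(j)}_{ib}$. Expose half of them in $2m$ successive batches of size $g=M/(4m)$. Given the earlier batches, a new batch receives a sample without replacement from the $M_0\ge M/2$ unused rows of each $B^{(j)}$, independently over $j$.

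For $j\in J$, let $c_{jy}$ be the number of unused rows with pattern $y$ on the $k_j$ chosen columns. Write $(x)_h$ for a falling factorial. Two given rows of the batch coincide on $S$ with probability

$$\pi=\prod_{j\in J}\frac{\sum_y(c_{jy})_2}{(M_0)_2}\ge\prod_{j\in J}\Big(2^{-k_j}-\frac1{M_0}\Big)\ge2^{-N}(1-2/m^2)^m\ge2^{-N-1}.$$

The number $Z$ of coinciding pairs in the batch therefore has mean $\mu=\binom g2\pi\ge m^2/96$.

Since $\sum_y(c_{jy})_3\le(\sum_y(c_{jy})_2)^{3/2}$, three given rows coincide with probability at most $(1+O(m/M))\pi^{3/2}$. Two disjoint pairs both coincide with probability at most $\prod_j(\sum_y(c_{jy})_2)^2/(M_0)_4=(1+O(m/M))\pi^2$. Thus

$$\mathbb EZ^2\le\mu+O(\mu^{3/2})+(1+o(1))\mu^2,$$

uniformly in $S$ and in the earlier batches. For large $d$ this gives $\Pr(Z=0)\le1/2$. All batches are thus free of coincidences with probability at most $2^{-2m}$. There are at most $n^N\le2^m$ sets $S$, so this case also fails with probability $o(1)$. ∎

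Normalize the first column of $F$ by changing the signs of rows. Each other column splits the rows into two halves, and the $2n-2$ halves form a field of strength 2 in $\mathcal G_{n/2}$. The columns of a strongly separating design, together with the first column, distinguish the rows of $F$. This field therefore needs $2\log_2n-O(\log\log n)$ tests. The field of the Sylvester matrix has identical parameters and needs only $\log_2n$.

The same lower bound holds for the associated symmetric design on $n-1$ points, because one extra column suffices to distinguish the deleted row. In the language of [10], its smallest semi-resolving set for the points has size $(2-o(1))\log_2n$.

## 4 General case

### 4.1 Local corrections

For a function $\sigma:\mathcal G_s\to\mathbb Z$ and $S\in\mathcal G_k$, put $\hat\sigma(S)=\sum_{X\supseteq S}\sigma(X)$. Let $\delta_X$ denote a unit mass, and let $\mathcal B(C)=\{X\in\mathcal G_s:|X\setminus C|\le k\}$. This ball has at most $n^{2k}$ members.

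Working with signed families goes back to Graver and Jurkat [13] and Wilson [14]. The identity in part (b) below is the local decoding identity used by Kuperberg, Lovett and Peled [15]; we include its proof.

**Lemma 4.1.** *Let $2k\le s\le n/2$.*

*(a) For $C,Z\in\mathcal G_s$ there is an integer function $\tau_{C,Z}$, supported in $\mathcal B(C)$, with $\hat\tau_{C,Z}=\hat\delta_Z$ and $\|\tau_{C,Z}\|_\infty\le n^k$.*

*(b) For $S\in\mathcal G_k$ there is an integer function $\sigma_S$ with $\hat\sigma_S=(s)_k\delta_S$ and $\|\sigma_S\|_1\le n^{2k}$.*

*Proof.* (a) Pair the $d$ elements of $C\setminus Z$ with those of $Z\setminus C$. For $J\subseteq[d]$, let $C_J$ be obtained from $C$ by the exchanges indexed by $J$. For a fixed $k$-set $S$, the indicator $f(J)$ of $S\subseteq C_J$ is a multilinear polynomial of degree at most $k$ in the indicator vector of $J$. Its value at $J=[d]$ is the sum of its coefficients:

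$$f([d])=\sum_{|I|\le k}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}f(J).$$

So we may take $\tau_{C,Z}=\sum_{|I|\le k}\sum_{J\subseteq I}(-1)^{|I\setminus J|}\delta_{C_J}$. There are at most $(d+1)^k\le n^k$ sets $I$.

(b) Choose $U\supseteq S$ of size $s+k$. For each $k$-set $S'\subseteq U$ put

$$\sigma_S(U\setminus S')=(-1)^i(k-i)!\,\frac{(s-k+i-1)!}{(s-k-1)!},\qquad i=|S'\cap S|,$$

and let $\sigma_S$ vanish elsewhere. There are at most $n^k$ nonzero values, each at most $n^k$ in modulus. If $S''\not\subseteq U$, then $\hat\sigma_S(S'')=0$. If $S''\subseteq U$ and $h=|S\setminus S''|$, there are $\binom hi\binom{s-h}{k-i}$ sets $S'$ disjoint from $S''$ with $|S'\cap S|=i$. Hence

$$\hat\sigma_S(S'')=\frac{(s-h)!}{(s-k-1)!}\sum_{i=0}^h(-1)^i\binom hi\frac{(s-k+i-1)!}{(s-k+i-h)!}.$$

For $h=0$ this equals $(s)_k$. For $h\ge1$ the sum is an $h$th difference of a polynomial of degree $h-1$, so it vanishes. ∎

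### 4.2 Balanced fields near random tests

We use the following result [15, Theorem 1.3]: *there is an absolute constant $c_0$ such that, whenever $1\le k\le r\le v$, some nonempty family of at most $(c_0v/k)^{c_0k}$ distinct $r$-subsets of $[v]$ has strength $k$.*

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Let $k\ge2$, $ck\log n\le s\le n/2$ and $K=n^{14k}$. Let $C_1,\dots,C_K$ be independent and uniform in $\mathcal G_s$. With probability at least $3/4$ there is a field $\mathcal X\subseteq\mathcal G_s$ of strength $k$, with $|\mathcal X|\le n^{ck}$, such that every $X\in\mathcal X$ satisfies $|X\triangle C_i|\le ck\log n$ for some $i$.*

*Proof.* By increasing $c$ we may assume that $n$ is large. We first achieve exact balance with repeated tests and then remove the repetitions.

*Exact balance.* Let $u=\sum_i\mathbf 1_{\mathcal B(C_i)}$. Each $\hat u(S)$ is a sum of $K$ independent variables in $[0,n^{2k}]$, and its mean $\beta>0$ does not depend on $S$. Therefore $\mathbb E|\hat u(S)-\lceil\beta\rceil|\le n^{2k}\sqrt K$. By Markov's inequality, with probability at least $3/4$,

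$$\sum_S|\lceil\beta\rceil-\hat u(S)|\le4n^{3k}\sqrt K.$$

Assume this holds, and put

$$m=n^k(s)_k,\qquad\sigma=n^k\sum_S(\lceil\beta\rceil-\hat u(S))\sigma_S.$$

Then $\hat\sigma=m(\lceil\beta\rceil-\hat u)$ and $\|\sigma\|_1\le4n^{6k}\sqrt K\le K$. We can therefore write $\sigma=\sum_{i=1}^K\epsilon_i\delta_{Z_i}$ with $\epsilon_i\in\{-1,0,1\}$. Move the $i$th term into the $i$th ball by setting

$$w=\sum_{i=1}^K\big(m\mathbf 1_{\mathcal B(C_i)}+\epsilon_i\tau_{C_i,Z_i}\big).$$

Each summand is nonnegative, since $m\ge n^k$. Also $\hat w=m\hat u+\hat\sigma=m\lceil\beta\rceil$ is a positive constant. Thus $w$ is a multiset of strength $k$, supported in the balls, with at most $2mKn^{2k}\le n^{19k}$ members.

*Removal of repetitions.* Put $c_1=19+4c_0$ and $r=\lceil2c_1k\log_2n\rceil$. For large $c$ we have $k\le r\le s/2$. Take families $\mathcal P$ and $\mathcal Q$ of $r$-sets of strength $k$, on $s$ and $n-s$ points respectively, each with at most $n^{2c_0k}$ members.

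For every occurrence of a test $X$ in $w$, place $\mathcal P$ on $X$ and $\mathcal Q$ on $[n]\setminus X$ by independent uniform bijections. Replace that occurrence by all the tests

$$(X\setminus P)\cup Q,\qquad P\in\mathcal P,\ Q\in\mathcal Q.$$

The number of these tests containing a $k$-set $S$ depends only on $|S\cap X|$. The distribution of $|S\cap X|$ under $w$ does not depend on $S$. So the new multiset has strength $k$ for every choice of the bijections. It has $R\le n^{c_1k}$ members.

Tests arising from one occurrence are distinct. Two tests arising from different occurrences are independent, and each is uniform on a set of size $\binom sr\binom{n-s}r\ge2^r\ge R^2$. The expected number of equal pairs is thus less than 1, and some choice has no repetitions. Every resulting test differs from some $C_i$ in at most $2(r+k)\le ck\log n$ factors. ∎

**Corollary 4.1.** *Let $n,k,s$ be as in Theorem 4.1 and let $1\le N\le n$. Suppose that a Bernoulli design of length $N$ has a property $\Pi$ with probability at least $1-n^{-15kN}$. Then there is a field of strength $k$ in $\mathcal G_s$, with at most $n^{ck}$ tests, for which the following holds. For each design of length $N$ in the field there are a design with property $\Pi$ and a set $E$ of at most $ckN\log n$ factors such that every test of the first design agrees outside $E$ with a test of the second.*

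*In particular, if $\Pi$ is the property $\nu>ckN\log n$, the field has no strongly separating design of length $N$.*

*Proof.* Any $N$ of the $C_i$ with distinct indices form a Bernoulli design conditioned on all sizes being $s$. The conditioning event has probability at least $(n+1)^{-N}$, because $s$ is the mode of the size. So all such $N$-tuples have property $\Pi$, except with probability at most

$$\big(K(n+1)n^{-15k}\big)^N\le1/4.$$

Fix $C_1,\dots,C_K$ for which this and the conclusion of Theorem 4.1 both hold. Given $N$ tests of the field, take a nearby $C_i$ for each, and add further indices until there are $N$ distinct ones. Let $E$ be the union of the $N$ symmetric differences.

If $\nu>|E|$, some relation of the chosen $C_i$ avoids $E$. It is then a relation of the given design. ∎

## 5 Asymptotic bounds

**Theorem 5.1.** *Let $n\to\infty$ with*

$$s\le n/2,\qquad\frac{\log s}{\log\log n}\to\infty,\qquad1\le t=o(\log s),\qquad2t\le k=s^{o(1)}.$$

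*Then*

$$W_k(n,t,s)\sim\frac{2t\log s}{D_t}.\tag{6}$$

*If $t,k$ are fixed and $s/n$ is bounded away from zero, then*

$$\frac{2t}{D_t}(\log n-2\log\log n)-O(1)\le W_k(n,t,s)\le\frac{2t}{D_t}\log n+O(1),\tag{7}$$

*and the lower bound holds for fields of size polynomial in $n$.*

*Proof.* Since $|\varphi|\le1$, we have $q_t\le q_1\le1-\lambda$. Also $q_t\ge(1-\lambda)^{2t}$. Hence $\lambda\le D_t\le4t\lambda$.

*Lower bound.* Put $c'=\max(120,4c)$ and

$$N_0=\frac{2t\log n}\lambda,\qquad L=\lceil c'kN_0\log n\rceil,\qquad g=\Big\lfloor\frac n{2tL}\Big\rfloor,\qquad N=\Big\lfloor\frac{2t}{D_t}\log\frac g{4t}\Big\rfloor.$$

Then $g$ is of order $s/(t^2k\log^2n)$, so $g/4t=s^{1-o(1)}$. Thus $N\sim2t\log s/D_t$ and $N\le N_0\le n$ for large $n$.

Choose $L$ disjoint sets of $2tg$ factors. By Lemma 2.3, each of them supports a relation of a Bernoulli design of length $N$ with probability at least $1/2$. These events are independent, so Hoeffding's inequality gives

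$$\Pr(\nu\le L/4)\le e^{-L/8}\le n^{-15kN}.$$

Since $L/4\ge ckN\log n$, Corollary 4.1 gives $W_k>N$. This proves the lower bounds in (6) and (7), with fields of size at most $n^{ck}$.

*Upper bound for large tests.* Choose $N$ independent uniform tests from any field of strength $2t$. Put $x=n\big(q_t^{1/2t}/(1-2t/n)\big)^N$. By (4) and Lemma 2.2(a), the expected number of relations is at most $\sum_{i=1}^tx^{2i}/(2\,i!^2)$. This is less than 1 if $x\le1$. Using $-\log(1-2t/n)\le4t/n$ and $D_t\ge\lambda$, we get, for $s>8t^2$,

$$W_{2t}(n,t,s)\le\Big\lceil\frac{2t\log n}{D_t(1-8t^2/s)}\Big\rceil.\tag{8}$$

This completes (7). Now fix $0<\varepsilon<1$. If $s\ge n^{1-\varepsilon}$, the bound (8) is at most $(1+o(1))/(1-\varepsilon)$ times the right side of (6).

*Upper bound for small tests.* Let $s<n^{1-\varepsilon}$. Then $t\lambda\to0$ and $q_t=(1-\lambda)^{2t}(1+O(t^2\lambda^2))$, so $D_t\sim2t\lambda$. Choose $N=\lceil(1+\varepsilon)\lambda^{-1}\log s\rceil$ independent tests from the field. Put $h=\lceil2(t+2)/\varepsilon\rceil=o(\log s)$, and let $U$ be the set of factors lying in fewer than $h$ of these tests. Chernoff's bound gives

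$$\mathbb E|U|\le ne^{-N\lambda}(eN\lambda/h)^h=ns^{-1-\varepsilon+o(1)}.$$

Hence $|U|<n/s$ with probability $1-o(1)$.

For a factor $u$ and a $t$-set $B\not\ni u$, a test contains $u$ and meets $B$ with probability at most $t\lambda^2$. The probability that this happens in at least $h$ tests for some $u,B$ is at most

$$n^{t+1}(Nt\lambda^2)^h\le n^{t+1-\varepsilon h/2}\le1/n.$$

Fix a design with $|U|<n/s$ and no such pair $u,B$. If $\{A,B\}$ is a relation and $u\in A$, every test containing $u$ meets $B$. Thus all relations are supported in $U$.

A random test through $u\in U$ contains on average $(|U|-1)(s-1)/(n-1)<1$ other members of $U$. So the field has a test meeting $U$ in $u$ alone. Adding one such test for each $u\in U$ destroys all relations. The total length is at most $N+n/s=(1+\varepsilon+o(1))2t\log s/D_t$. Since $\varepsilon$ is arbitrary, (6) follows. ∎

For half-size tests we can also find how much stronger balance is worth.

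**Theorem 5.2.** *Fix $t\ge1$, and let $n$ be even and $s=n/2$. There is $\delta_t>0$ such that, for $2t\le k\le\delta_tn/\log^2n$,*

$$W_k(n,t,n/2)\ge\frac{2t\log n-\log k-2\log\log n}{D_t}-O_t(1).\tag{9}$$

*For fixed $0<\varepsilon<1$, large $n$ and $2t\le k\le n^{1-\varepsilon}$,*

$$W_k(n,t,n/2)\le\frac{2t\log n-\log k}{D_t}+O_{t,\varepsilon}(1).\tag{10}$$

*Consequently $W_k(n,t,n/2)\sim(2t\log n-\log k)/D_t$ throughout the range of (9).*

*Proof. Lower bound.* Let $g=\lfloor n/2t\rfloor$ and let $C=C(t)$ be large. Take the largest $N$ for which $\mu=g^{2t}q_t^N\ge Ck\log^2n$. Then $N\le2t\log n/D_t$. Choosing $\delta_t$ small in terms of $C$ ensures $\mu\le g$.

Consider a Bernoulli design of length $N$ and its $Z$ bad tuples. Let $Y$ count ordered pairs of bad tuples sharing a factor, including equal pairs. Lemma 2.2(b) gives $g^ja_j^N\le(\mu/g)^{j/(2t-1)}\le1$ for $j\le2t-1$. Disjoint tuples are independent, so (5) yields

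$$\operatorname{Var}Z\le\mathbb EY\le4^t\mu.$$

By the inequalities of Chebyshev and Markov, $Z\ge\mu/2$ and $Y\le4^{t+1}\mu$ hold together with probability at least $1/2$. By Turán's theorem there are at least $Z^2/Y$ pairwise disjoint bad tuples. Hence $\Pr(\nu\ge v)\ge1/2$ for $v=\lfloor\mu/4^{t+2}\rfloor$.

The variable $\nu$ is a function of the independent membership vectors of the $n$ factors. Changing one vector changes $\nu$ by at most 1, and the event $\nu\ge v$ is certified by at most $2tv$ vectors. Under these conditions Talagrand's inequality [16, Theorem 7.7.1] states that

$$\Pr(\nu\le v-x\sqrt{2tv})\,\Pr(\nu\ge v)\le e^{-x^2/4}\qquad(x>0).$$

Thus $\Pr(\nu\le v/2)\le2e^{-v/(32t)}$. For large $C$ this is at most $n^{-15kN}$, and also $v/2\ge ckN\log n$. Corollary 4.1 gives $W_k>N$, which implies (9).

*Upper bound.* Put $h=\lceil2t/\varepsilon\rceil+1$. For bounded $k$, (10) follows from (8), so assume $k\ge\max(2th,12t^2/q_t)$. Take the least $N$ with $\mu'=n^{2t}q_t^N\le k/(12t^2)$; then $\mu'\ge1$. Choose $N$ independent uniform tests from a field of strength $k$. By (4), an event concerning at most $2th$ given factors has at most $1+o(1)$ times its probability under a Bernoulli design.

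Let $U$ be the union of the supports of all relations. By Lemma 2.2(a),

$$\mathbb E|U|\le(1+o(1))\sum_{i=1}^t2i(\mu')^{i/t}\le3t^2\mu'\le k/4.$$

So $|U|\le k$ with probability at least $3/4$.

Regard the supports as the edges of a hypergraph on $U$. Suppose that a component has more than $2th$ factors. Then there is a sequence of $h$ relations in which each support after the first meets the union of the earlier ones without being contained in it. Each such support brings $j$ new factors, where $1\le j\le2t-1$. It can be chosen, with its signs, in $O(n^j)$ ways. In a Bernoulli design it is a relation with conditional probability at most $a_j^N$. By Lemma 2.2(b),

$$n^ja_j^N\le(\mu'/n)^{j/(2t-1)}\le n^{-\varepsilon/2t}.$$

The expected number of these sequences is therefore $O(\mu'n^{-\varepsilon(h-1)/2t})=O(\mu'/n)=o(1)$.

Fix a design with $|U|\le k$ whose components have at most $2th$ factors. Number the factors within each component. For each $l\le2th$, add a test whose intersection with $U$ consists of the factors numbered $l$. Such a test exists by (4). Every relation lies in one component, so some added test meets its support in exactly one factor. The enlarged design is strongly separating and has length $N+2th$. This proves (10).

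For $k>n^{1-\varepsilon}$ use $W_k\le W_{\lfloor n^{1-\varepsilon}\rfloor}$. Letting $\varepsilon\to0$ gives the last assertion. ∎

At $k=\lfloor\delta_tn/\log^2n\rfloor$, the lower bound (9) is $(2t-1)\log n/D_t-O(1)$. Its main term is the expurgated bound of [5, 6].

For $t=2$ the complete field does strictly better. Let $n=2^d$ with $d$ odd, and use Lindström's tests [17], the binary coordinates of $(x,x^3)$ for $x\in\mathbb F_{2^d}$. They have size $n/2$, because cubing is a bijection. They are strongly separating, because $x+y$ and $x^3+y^3$ determine a pair of distinct elements. Thus $\mathcal G_{n/2}$ needs at most $2\log_2n$ tests, while a field with the same statistics on every set of $\lfloor\delta_2n/\log^2n\rfloor$ factors needs $2.12\log_2n-O(1)$.

We turn to weak separation. The upper bound is a typicality argument of the kind used in [8], and it needs only strength $2t$.

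**Theorem 5.3.** *Fix $t\ge1$ and $0<\gamma<1$. If $s\le n/2$ and $s/n$ is bounded away from zero, then*

$$W^\gamma(n,t,s)\sim t\log n/H_t.$$

*Proof.* Fix $0<\varepsilon<1$.

*Upper bound.* The difference $H_{j+1}-H_j$ is the mutual information between $\xi_1$ and $\xi_1+\dots+\xi_{j+1}$. By data processing it is nonincreasing in $j$. Hence $H_j\ge jH_t/t$ for $j\le t$.

Choose $N=\lceil(1+\varepsilon)t\log n/H_t\rceil$ independent tests from a field of strength $2t$, and fix a target $T$. For $A\subseteq T$ with $|A|=j\ge1$, put $P_A=\prod_lp_j(|X_l\cap A|)$. By the law of large numbers, $-\log P_A=N(H_j+o(1))$ in probability. So $n^jP_A\to0$ in probability.

Condition on all the sets $X_l\cap T$. A given $j$-set disjoint from $T$ forms a relation with $A$ with conditional probability $(1+O(1/n))^NP_A$. The conditional probability that $T$ is not separated is thus at most $(1+o(1))\sum_An^{|A|}P_A$. It follows that $T$ is separated with probability $1-o(1)$, uniformly in $T$ and in the field. Averaging over $T$ gives a $\gamma$-separating design.

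*Lower bound.* Let $N=\lfloor(1-\varepsilon)t\log n/H_t\rfloor$. Call a result vector $y$ *typical* if $\prod_lp_t(y_l)\ge e^{-(1+\varepsilon)NH_t}$. There are at most $n^{(1-\varepsilon^2)t}$ typical vectors.

In a Bernoulli design, the fraction $F$ of targets with atypical results has mean $o(1)$. Changing the memberships of one factor changes $F$ by at most $t/n$. The bounded differences inequality gives

$$\Pr(F>\mathbb EF+n^{-1/4})\le e^{-2\sqrt n/t^2}.$$

We may therefore apply Corollary 4.1 with $k=2t$ to the property $F\le\mathbb EF+n^{-1/4}$.

Take any design of length $N$ in the resulting field, with its associated design and set $E$. Since $|E|=O(\log^2n)$, all but $o(n^t)$ targets avoid $E$ and have typical results in the associated design. Two such targets with the same typical vector are not distinguished by the given design. So it separates at most $n^{(1-\varepsilon^2)t}+o(n^t)=o(n^t)$ targets. ∎

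## 6 Numerical results

Table 1 gives the coefficients of $\log_2n$ for $s=n/2$, evaluated from the formulas above.

| $t$ | Strong, bound of [1] | Strong, $W_{2t}$ | Strong, $W_k$ with $k=\lfloor\delta_tn/\log^2n\rfloor$ | Weak, bound of [1] | Weak, $W^\gamma$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 1 | 2 | 2 | 1 | 1 | 1 |
| 2 | 3 | 2.827 | 2.120 | 1.413 | 1.333 |
| 3 | 4 | 3.576 | 2.980 | 1.788 | 1.656 |
| 5 | 6 | 4.944 | 4.449 | 2.472 | 2.275 |
| 10 | 11 | 7.985 | 7.586 | 3.992 | 3.695 |

Table 1. The bounds of [1] and the best possible constants for balanced fields.

For one defective the constants of [1] are optimal for balanced fields. For the larger values of $t$ they can be lowered exactly to those in the columns $W_{2t}$ and $W^\gamma$. The ratio of the strong and weak bounds in [1] grows like $\frac12\log_2t$. The ratio of the optimal constants is $2H_t/D_t$, which tends to 2, since both entropies equal $\frac12\log t+O(1)$.
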